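# A short proof of the local asymptotic minimax theorem for locally asymptotically mixed normal experiments under asymmetric loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local asymptotic minimax bound of Bhattacharya and Basu for asymmetric loss, and the asymptotic form of the estimators that attain it, are both derived from a single inequality. The proof needs no truncation and no randomized estimators, and it uses fewer assumptions than the original.

## 1. Introduction

A local asymptotic minimax theorem for a real parameter answers two questions: (i) how small the maximal risk near a given parameter value can be, and (ii) which estimators make it that small. Hájek [5] answered both for locally asymptotically normal (LAN) experiments and symmetric loss. Jeganathan [6] studied risk functions in locally asymptotically mixed normal (LAMN) experiments, where the limiting information is random. Takagi [10] extended Hájek's two results to asymmetric loss under LAN, where an optimal estimator carries a bias. Bhattacharya and Basu [1, Theorem 3.1] treated LAMN experiments and asymmetric loss together. Their theorem is the subject of this paper.

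Short treatments of question (i) exist in other settings. Van der Vaart [11, Theorem 8.11] considers symmetric loss. Gassiat and Stoltz [4] obtain the bound for quadratic loss from the van Trees inequality. Pollard [8] transfers a minimax bound from a limit experiment, once it is known there. These arguments do not answer question (ii), which is the harder one.

For (ii), the method of Blyth [2] and Hájek [5] uses a normal prior with large variance $\sigma^2$. A departure from the optimal rule raises the Bayes risk by an amount of order $\sigma^{-1}$. One must therefore show that the prior information lowers it by only $o(\sigma^{-1})$. Under asymmetric loss the difficulty is that the optimal bias moves with $\sigma$, and under LAMN it must be controlled for all values of the random information. In [1] the loss, the parameter, the observation and the information are all truncated, and the minimizers of the truncated problems are assumed to converge. The result is then carried to finite samples by randomized estimators and two lemmas of [10].

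We keep the normal prior but never locate its Bayes rule. Instead, Lemma 3.2 compares the posterior risk of an *arbitrary* action with the flat-prior risk of a slightly shrunken action. Its proof is one differentiation of a normal tail probability. It leads to inequality (3.7), which answers (i) on passing to the limit and (ii) by Fatou's lemma.

We have not found Lemma 3.2 in the literature. The other ingredients are classical. The prior and the comparison of rates come from [2, 5]. Taking a joint weak limit of the estimator and the likelihood ratios is a standard device of Le Cam's theory; see [11, Chapters 7–8]. Lemma 3.1 is an instance of the variation diminishing property of the normal kernel; see Karlin [7].

Section 2 sets out the model and the assumptions. Section 3 proves the theorem and explains some slips of normalization in its printed statement. Section 4 comments on the scope of the argument.

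## 2. Preliminaries

Let $\{P_{\theta,n}:\theta\in\Theta\}$ be a sequence of experiments with $\Theta\subset\mathbb R$ open. Fix $\theta_0\in\Theta$ and nonzero norming constants $\delta_n\to0$. We write $\Rightarrow$ for convergence in distribution and $\to_P$ for convergence in probability, both under $P_{\theta_0,n}$. The letter $G$ denotes a standard normal variable, $\phi$ its density, and $\bar\Phi(z)=P(G>z)$.

As in [1], the measures $P_{\theta_0+\delta_nh,n}$ and $P_{\theta_0,n}$ are mutually absolutely continuous, and the experiments are LAMN at $\theta_0$. This means that there are statistics $Z_n$ and $W_n>0$ such that, for each $h\in\mathbb R$,

$$
\Lambda_n(h):=\log\frac{dP_{\theta_0+\delta_nh,n}}{dP_{\theta_0,n}}=hZ_n-\tfrac12h^2W_n+o_P(1),
\tag{2.1}
$$

and

$$
(Z_n,W_n)\Rightarrow(Z,W),\qquad Z=W^{1/2}G,
\tag{2.2}
$$

where $W>0$ is independent of $G$. Explosive autoregressions and supercritical branching processes provide examples; see [1, Section 2]. The following simpler model will serve to check normalizations.

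**Example 2.1** (A normal sample with random precision). Let $W$ be uniform on $[2,3]$. Given $W$, let $Y_1,Y_2,\dots$ be independent $N(\theta,1/W)$ variables. We observe $W,Y_1,\dots,Y_n$. Then (2.1) holds with no remainder, and (2.2) holds, for
$$
\delta_n=n^{-1/2},\qquad W_n=W,\qquad Z_n=W\sqrt n\,(\bar Y_n-\theta_0).
$$

For a loss function $l$ and $w>0$, put
$$
H(a,w)=E\,l(a+w^{-1/2}G),\qquad K(w)=E\,l(3w^{-1/2}G).
$$
We make three assumptions.

**B1** The function $l:\mathbb R\to[0,\infty)$ is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, with $l(0)=0$.

**B2** $K(w)<\infty$ for every $w>0$, and $E\{W^{-1/2}K(W)\}<\infty$.

**B3** For every $w>0$, the function $H(\cdot,w)$ has a unique minimizer $b(w)$ on $\mathbb R$.

In the notation of [1], $b(w)=w^{-1/2}\beta_0(w)$. Set $m(w)=H(b(w),w)$. The risk bound will be
$$
\rho=E\,m(W)=E\,l\big(W^{-1/2}(\beta_0(W)+G)\big).
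\tag{2.3}
$$

We record three consequences of these definitions.

1. By B1, $l(sx)\le l(x)$ for $0\le s\le1$. Hence $K$ is non-increasing and
$$m(w)\le H(0,w)\le K(w)\le w^{-1/2}K(w)+K(1).$$
Thus B2 gives $\rho<\infty$.

2. The assumptions of [1] imply ours. B1 is their A1–A2, and B3 is part of their A5. With $g$ the density of $W$, their A3 reads
$$\iint l(w^{-1/2}z)\,e^{-cwz^2/2}g(w)\,dw\,dz<\infty\quad\text{for all }c>0.$$
The integral equals $(2\pi/c)^{1/2}E\{W^{-1/2}K(9cW^2)\}$. As $K$ is non-increasing and $c$ is arbitrarily small, $K$ is finite everywhere. Taking $c=1/9$ and using $w^{-1/2}K(w)\le w^{-1/2}K(w^2)+K(1)$ gives B2.

3. We may take $l$ to be lower semicontinuous. For $x\ne0$, replace $l(x)$ by its limit from the side of the origin. This lowers $l$ at countably many points at most, so it increases no risk and leaves $H$, $K$, $b$ and $\rho$ unchanged. There are then measures $\mu_+$ and $\mu_-$ on $[0,\infty)$ with $l(\pm x)=\mu_\pm[0,x)$ for $x\ge0$. We use this formula also at $x=\infty$, which makes $l$ lower semicontinuous on the compact space $\bar{\mathbb R}=[-\infty,\infty]$.

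With the last convention, Tonelli's theorem gives, for $a\in\bar{\mathbb R}$,
$$
H(a,w)=\int\bar\Phi\big(\sqrt w\,(x-a)\big)\,\mu_+(dx)+\int\bar\Phi\big(\sqrt w\,(x+a)\big)\,\mu_-(dx),
\tag{2.4}
$$
$$
K(w)=\int\bar\Phi\big(\sqrt w\,x/3\big)\,(\mu_++\mu_-)(dx).
\tag{2.5}
$$

From the theory of weak convergence we use Prohorov's theorem, Slutsky's lemma, the continuous mapping theorem and the portmanteau inequality. The last states that $\liminf Ef(U_n)\ge Ef(U)$ whenever $U_n\Rightarrow U$ in a metric space and $f$ is lower semicontinuous with values in $[0,\infty]$.

## 3. Main result

Assume B1–B3. We begin with two facts about the function $H$.

**Lemma 3.1.** *For each $w>0$, the function $H(\cdot,w)$ is continuous on $\bar{\mathbb R}$, and $b(w)$ is its only minimizer there. The functions $b$ and $m$ are continuous.*

*Proof.* Let $(a,w)$ range over a compact subset of $\mathbb R\times[w_0,\infty)$, where $w_0>0$. The integrands in (2.4) and their $a$-derivatives are bounded by a multiple of $\bar\Phi(\sqrt{w_0}\,x/3)$, which is integrable by (2.5). So $H$ is finite and jointly continuous on $\mathbb R\times(0,\infty)$, and
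$$
\frac{\partial H}{\partial a}=\sqrt w\,\phi(a\sqrt w)\left\{\int e^{wax-wx^2/2}\mu_+(dx)-\int e^{-wax-wx^2/2}\mu_-(dx)\right\}.
$$
The expression in braces is non-decreasing in $a$ and vanishes at $b(w)$. Hence $H(\cdot,w)$ is non-increasing to the left of $b(w)$ and non-decreasing to the right.

Continuity at $a=\pm\infty$ follows from monotone convergence in one integral of (2.4) and dominated convergence in the other. Therefore $H(\pm\infty,w)\ge H(b(w)\pm1,w)>m(w)$.

Finally, for $\epsilon>0$, the inequalities $H(b(w)\pm\epsilon,v)>H(b(w),v)$ hold at $v=w$, and hence for $v$ near $w$. By the shape of $H(\cdot,v)$, they force $|b(v)-b(w)|<\epsilon$. So $b$ is continuous, and with it $m$. □

**Lemma 3.2.** *There is an absolute constant $C$ such that, for $0<w\le v$ and all $a\in\bar{\mathbb R}$,*
$$
H\big(a\sqrt{w/v},\,w\big)\le H(a,v)+C\,K(w)\log(v/w).
\tag{3.1}
$$

*Proof.* Let $C=\sup_{z\ge0}z\phi(z)/\bar\Phi(2z/3)$, which is finite because $\bar\Phi(u)\sim\phi(u)/u$ as $u\to\infty$. If $a=\pm\infty$, both values of $H$ in (3.1) equal $l(a)$. So let $a$ be finite.

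Fix $x\ge0$ and $c\in\mathbb R$. For $w\le s\le v$, put $z=x\sqrt s-cs$ and $f(s)=\bar\Phi(z)$. Then
$$
-s f'(s)=\big(z-\tfrac12x\sqrt s\big)\phi(z).
$$
This is positive only if $z>\frac12x\sqrt s$, and in that case it is at most
$$z\phi(z)\le C\bar\Phi(2z/3)\le C\bar\Phi(\sqrt w\,x/3).$$
Consequently
$$
f(w)\le f(v)+C\,\bar\Phi(\sqrt w\,x/3)\log(v/w).
$$
Integrate this in $x$ against $\mu_+$ with $c=a/\sqrt v$, and against $\mu_-$ with $c=-a/\sqrt v$. By (2.4) and (2.5), the sum of the two inequalities is (3.1). □

**Theorem 3.1.** *Suppose that (2.1), (2.2) and B1–B3 hold. For any sequence of estimators $T_n$, let*
$$
R_n(\eta)=\sup_{|\theta-\theta_0|<\eta}E_\theta\,l\big(\delta_n^{-1}(T_n-\theta)\big).
$$
*Then*
$$
\lim_{\eta\downarrow0}\,\liminf_{n\to\infty}R_n(\eta)\ge\rho.
\tag{3.2}
$$
*If the bound is attained, that is, if $\lim_{\eta\downarrow0}\limsup_nR_n(\eta)=\rho$, then*
$$
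D_n:=\delta_n^{-1}(T_n-\theta_0)-\frac{Z_n}{W_n}-\frac{\beta_0(W_n)}{\sqrt{W_n}}\;\to_P\;0.
\tag{3.3}
$$
*In particular, $\delta_n^{-1}(T_n-\theta_0)\Rightarrow W^{-1/2}(G+\beta_0(W))$. If one assumes only equality in (3.2), then (3.3) holds along a subsequence.*

*Proof.* Put $S_n=\delta_n^{-1}(T_n-\theta_0)$. The risk at $\theta_0+\delta_nh$ is
$$r_n(h)=E_{\theta_0}\{l(S_n-h)e^{\Lambda_n(h)}\}.$$
Suppose that, along some subsequence and for some finite $R$,
$$
\limsup r_n(h)\le R\qquad\text{for every }h\in\mathbb R.
\tag{3.4}
$$
We shall show that $R\ge\rho$, and that if $R=\rho$ then $D_n\to_P0$ along a further subsequence.

This implies the theorem. Let $R$ be the left side of (3.2), which we may assume finite. Choose $n_1<n_2<\cdots$ with $|\delta_{n_k}|<k^{-2}$ and $R_{n_k}(1/k)\le\liminf_nR_n(1/k)+1/k$. Since $r_{n_k}(h)\le R_{n_k}(1/k)$ for all large $k$, (3.4) holds along $(n_k)$. This gives (3.2) and the last assertion. If the bound is attained, then (3.4) holds with $R=\rho$ along every subsequence, which gives (3.3).

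*Passing to the limit.* The triples $(S_n,Z_n,W_n)$ are tight in $\bar{\mathbb R}\times\mathbb R\times(0,\infty)$. Along a further subsequence they converge in distribution to some $(S,Z,W)$, with $(Z,W)$ as in (2.2). By (2.1), $(S_n,\Lambda_n(h))\Rightarrow(S,hZ-h^2W/2)$. The portmanteau inequality and (3.4) give
$$
E\big\{l(S-h)\,e^{hZ-h^2W/2}\big\}\le R\qquad\text{for every }h\in\mathbb R.
\tag{3.5}
$$

*Averaging.* For $\lambda>0$, let $\pi$ be the $N(0,1/\lambda)$ density, and put $V=W+\lambda$. Completing the square shows that $e^{hZ-h^2W/2}\pi(h)$ is the $N(Z/V,1/V)$ density in $h$ multiplied by
$$
M=\sqrt{\lambda/V}\;e^{Z^2/(2V)}\ \ge\ \sqrt{\lambda/V}.
$$
We have $E(M\mid W)=1$, because $E(e^{hZ-h^2W/2}\mid W)=1$ for each $h$. Integrating (3.5) against $\pi$ yields
$$
E\{M\,H(S-Z/V,\,V)\}\le R.
\tag{3.6}
$$
Put
$$
A_\lambda=\sqrt{W/V}\,(S-Z/V),\qquad \epsilon(\lambda)=C\,E\{K(W)\log(1+\lambda/W)\}.
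$$
Lemma 3.2 and (3.6) give $E\{M\,H(A_\lambda,W)\}\le R+\epsilon(\lambda)$. Subtract $\rho=E\{M\,m(W)\}$, and use $H(A_\lambda,W)\ge m(W)$ together with the lower bound on $M$. We obtain
$$
0\le\sqrt\lambda\;E\left\{\frac{H(A_\lambda,W)-m(W)}{\sqrt{W+\lambda}}\right\}\le R-\rho+\epsilon(\lambda).
\tag{3.7}
$$

*Letting $\lambda\downarrow0$.* The quantity $\lambda^{-1/2}\log(1+\lambda/W)$ tends to $0$. It is at most $W^{-1/2}$, since $\log(1+u)\le\sqrt u$. By B2 and dominated convergence, $\epsilon(\lambda)=o(\sqrt\lambda)$. Hence (3.7) gives $R\ge\rho$.

If $R=\rho$, divide (3.7) by $\sqrt\lambda$. Since $A_\lambda\to S-Z/W$ in $\bar{\mathbb R}$, Fatou's lemma gives
$$
E\big[W^{-1/2}\{H(S-Z/W,\,W)-m(W)\}\big]=0.
$$
By Lemma 3.1, $S-Z/W=b(W)$ almost surely. As $b$ is continuous,
$$D_n=S_n-Z_n/W_n-b(W_n)\Rightarrow S-Z/W-b(W)=0$$
along the subsequence, as required. □

**Remark 3.1.** Theorem 3.1 is Theorem 3.1 of [1], written in the normalization of assumption A5 and Lemma 3.1 of that paper. The printed statement needs three corrections.

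* Its bound contains $l(\beta_0(w)-y)$, whereas A5 and the lemma have $l(w^{-1/2}\beta_0(w)-y)$. The latter gives (2.3).
* Its centring is printed as $W_n^{-1/2}(Z_n-\beta_0(W))$. In the lemma of [1], the letter $Z$ denotes a variable distributed as $G+\beta_0(W)$ at the true parameter, and the optimal rule is $W^{-1/2}$ times that variable. With $Z_n$ as in (2.1), this rule is the centring in (3.3).
* It also displays the centring multiplied by $W_n/(W_n+\sigma^{-2})$. This version must be read with $\sigma\to\infty$ after $n\to\infty$. It is then equivalent to (3.3), because the centring and $1/W_n$ are tight.

The next example shows that these corrections are necessary.

**Example 3.1.** Take the LINEX loss $l(x)=e^{\gamma x}-\gamma x-1$ with $\gamma\ne0$. Then $H(a,w)=e^{\gamma a+\gamma^2/(2w)}-\gamma a-1$, so
$$
b(w)=-\frac{\gamma}{2w},\qquad\beta_0(w)=-\frac{\gamma}{2\sqrt w},\qquad\rho=\frac{\gamma^2}{2}E(W^{-1}).
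$$
In Example 2.1, the estimator $T_n=\bar Y_n+n^{-1/2}b(W)$ has risk exactly $\rho$ for all $\theta$ and $n$, and $D_n=0$.

The printed bound would be $E\,H(\beta_0(W),W)$. This exceeds $\rho$, since $\beta_0(W)\ne b(W)$. The difference between $\sqrt n(T_n-\theta_0)$ and the printed centring has a non-degenerate law that does not depend on $n$. The same is true if either centring is multiplied by $W/(W+\sigma^{-2})$ with $\sigma$ fixed.

Finally, replacing $T_n$ by $\bar Y_n$ for odd $n$ preserves equality in (3.2) but destroys (3.3). So the subsequence in the last assertion of the theorem cannot be avoided.

## 4. Concluding remarks

The proof does not use assumptions A4, A6, A7 or A8 of [1], nor the integrability of $\beta_0(W)$. It does not require $W$ to have a density, so it includes the LAN setting of [5, 10]. Tightness of $\delta_n^{-1}(T_n-\theta_0)$ is not assumed. For estimators attaining the bound it is part of the conclusion.

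The only restriction on the law of $W$ is B2. For bounded loss it follows from $E(W^{-1/2})<\infty$. For squared error it reads $E(W^{-3/2})<\infty$, which is the condition of Stein [9] for admissibility of the Pitman estimator, applied to the limit experiment. Brown [3] gives related moment conditions for general losses.

The risks enter only through (3.4). The theorem therefore remains true if the supremum is restricted to $|\theta-\theta_0|\le k|\delta_n|$ and $k\to\infty$ replaces $\eta\downarrow0$. The norming constant inside the loss may also vary with $\theta$, provided that $\delta_n(\theta_0+\delta_nh)/\delta_n\to1$ for each $h$, since Slutsky's lemma then still gives (3.5).
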